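# A Tight Lower Bound for Testing Juntas at Constant Distance in Every Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove that testing whether a Boolean function of $n$ variables depends on at most $m$ of them takes $\Omega(m\log\min\{m,(n-m)/\varepsilon\})$ queries. The bound holds for adaptive algorithms with two-sided error, for all $m<n$, and for every distance parameter $\varepsilon$ bounded away from $1/2$. We also give a test that matches it for $\varepsilon\ge 3/\log m$, and for much smaller $\varepsilon$ when $n-m$ is small. Hence, for each fixed $0<\varepsilon<1/2$, the query complexity is $\Theta(m\log(1+\min\{m,n-m\}))$. For $m=n/2$ this is $\Theta(n\log n)$, where the previous lower bound was $\Omega(n)$.

**Keywords**

Property testing, juntas, query complexity, communication complexity, Boolean functions.

## 1 Introduction

A property testing algorithm, in the sense of Rubinfeld and Sudan [RS96] and Goldreich, Goldwasser and Ron [GGR98], reads a few values of a function. It must accept if the function has a given property, and reject if at least an $\varepsilon$-fraction of the values must be changed to obtain the property. We consider the property that a function $f:\{0,1\}^n\to\{0,1\}$ depends on at most $m$ variables. Such a function is called *$m$-dependent*, or an *$m$-junta*.

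Fischer et al. [FKR+04] showed that $\mathrm{poly}(m)/\varepsilon$ queries suffice to test this property, and Blais [Bla09] reduced the number to $O(m\log m+m/\varepsilon)$. For non-adaptive algorithms the complexity is $m^{3/2}/\varepsilon$, up to logarithmic factors, over a wide range of parameters [Bla08, CST+17]. For adaptive algorithms, Chockler and Gutfreund [CG04] proved an $\Omega(m)$ lower bound for all $m<n$, a range that includes their examples $m=n/2$ and $m=n-1$. Blais, Brody and Matulef [BBM12] connected the problem to communication complexity, and the work of Sağlam [Sağ18] then gave an $\Omega(m\log m)$ bound when $n=\Omega(m^2)$.

The hard inputs in Sağlam's bound are parities. A parity can be learned with $n$ queries, so these inputs cannot give a superlinear bound when $n=O(m)$. In that range, for constant $\varepsilon$, the bound of [CG04] has to our knowledge remained the best one.

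We show that for all $m<n$ and all $\varepsilon$ bounded away from $1/2$, every test makes

$$\Omega\Big(m\log\min\Big\{m,\frac{n-m}{\varepsilon}\Big\}\Big)$$

queries (Theorem 3.5). This improves the bound of [CG04] whenever $n-m$ or $1/\varepsilon$ grows with $m$. It gives $\Omega(m\log m)$ already for $n\ge m+m^{\Omega(1)}$, in place of $n=\Omega(m^2)$. For $m=n/2$ the set of relevant variables can be written down in $n$ bits, and yet a test needs $\Omega(n\log n)$ queries.

Writing $d=\min\{m,n-m\}$, we also give a test with one-sided error that makes

$$O\Big(m\log\min\Big\{m,\frac d\varepsilon\Big\}+\frac d\varepsilon\log^2\frac{2m}{d}\Big)$$

queries (Theorem 4.2). So the lower bound is tight as long as $\varepsilon\ge d\log^2(2m/d)/(m\log m)$, a threshold that is at most $3/\log m$. We do not determine the complexity for smaller $\varepsilon$.

Our hard functions use a short address to select one of $M$ random parities. Addressing constructions appear in earlier junta lower bounds [AS07, CST+17]. As in [BBM12], a test yields a communication protocol, here one in which $M$ players estimate the size of the union of their subsets of $[N]$. Phillips, Verbin and Zhang [PVZ12] showed that computing the union on a blackboard takes $\Omega(N\log M)$ bits. Braverman and Oshman [BO15] proved the same bound for deciding whether the union is all of $[N]$, by showing that it is expensive to identify a player who holds a given element. Our logarithmic factor has the same source.

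Hardness of the exact problem does not suffice for constant $\varepsilon$, since a single extra variable has little effect on our functions. We therefore plant a random number of missing elements and ask whether this number exceeds its mean, in the spirit of the gap-majority compositions of Woodruff and Zhang [WZ12]. The main step is to show that the protocol's guesses about different planted elements are almost uncorrelated. For this we adapt the technique of conditioning on a few random coordinates [Mon08, RT12].

## 2 Preliminaries

### 2.1 Definitions and Notations

We write $[n]=\{1,\dots,n\}$ and $x_+=\max\{x,0\}$, and $\log$ is to base 2. Two Boolean functions are *$\varepsilon$-far* if they differ on at least an $\varepsilon$-fraction of the inputs. A function is $\varepsilon$-far from a property if it is $\varepsilon$-far from each function that has the property.

**Definition 2.1** An *$(\varepsilon,q)$-test for $m$-dependence* is a randomized, possibly adaptive, algorithm that makes at most $q$ queries to $f:\{0,1\}^n\to\{0,1\}$. It accepts with probability at least $2/3$ if $f$ is $m$-dependent, and rejects with probability at least $2/3$ if $f$ is $\varepsilon$-far from $m$-dependence. It has *one-sided error* if it never rejects an $m$-dependent function.

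For a string $x$ and a set $H$ of indices, $x^H$ is $x$ with the bits in $H$ flipped. Following [CG04], we call $x$ and $x^{\{i\}}$ *$i$-twins*. If $f(x)\ne f(x^H)$, then a binary search with $\lceil\log|H|\rceil$ queries finds an index $i\in H$ and a pair of $i$-twins on which $f$ differs.

**Definition 2.2** For $W\subseteq[n]$, let $\mathrm{Inf}_f(W)=\Pr[f(x)\ne f(y)]$, where $x$ is uniform and $y$ is obtained from $x$ by resampling the bits in $W$.

Let $\phi$ be the mean of $f$ given the bits outside $W$. The distance from $f$ to the nearest function that ignores $W$ is $\mathbb E\min\{\phi,1-\phi\}\le \mathbb E[2\phi(1-\phi)]=\mathrm{Inf}_f(W)$. Hence, if $f$ is $\varepsilon$-far from $m$-dependence, then

$$\mathrm{Inf}_f(W)\ge\varepsilon\quad\text{whenever }|W|=n-m.\tag{1}$$

### 2.2 An inequality for biased bits

Mutual information is measured in nats. For $0<p<1$, let

$$\mathrm{kl}(x\|p)=x\ln\frac xp+(1-x)\ln\frac{1-x}{1-p},\qquad \Lambda(p)=\ln\Big(1+\frac1{2p}\Big).$$

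We use the following form of a known refinement of Pinsker's inequality (see [OW05]):

$$\mathrm{kl}(x\|p)\ge\tfrac12\Lambda(p)(x-p)^2\qquad(0\le x\le1).\tag{2}$$

To verify it, put $x_s=p+s(x-p)\le p+s$. By Taylor's formula,

$$\mathrm{kl}(x\|p)=(x-p)^2\int_0^1\frac{1-s}{x_s(1-x_s)}\,ds\ge\frac{(x-p)^2}2\int_0^{1/2}\frac{ds}{p+s}.$$

## 3 The lower bound

### 3.1 The hard functions

Let $M=2^\ell$, let $B$ be odd, and put $L=\ell B$. Split an *address* $w\in\{0,1\}^L$ into $\ell$ blocks of $B$ bits. The majorities of the blocks encode a number $a(w)\in[M]$, which is uniform when $w$ is uniform. For a matrix $X\in\{0,1\}^{M\times N}$ and $y\in\{0,1\}^N$, define

$$f_X(w,y)=\bigoplus_{j=1}^Lw_j\ \oplus\ \bigoplus_{i=1}^NX_{a(w),i}\,y_i .$$

If $n>L+N$, the function ignores the remaining variables. We say that a set of columns *meets* a row if the row has a 1 in one of those columns.

**Lemma 3.1** Let $Z\subseteq[N]$ be a set of all-zero columns of $X$. Then $f_X$ is $(L+N-|Z|)$-dependent. Suppose also that $0<\varepsilon<1/2$, that $B\ge(1-2\varepsilon)^{-2}$, and that every set of $\Delta$ columns outside $Z$ meets at least $2\varepsilon M$ rows. Then $f_X$ is $\varepsilon$-far from $(L+N-|Z|-\Delta)$-dependence.

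**Proof:** The first claim is immediate. Let $g$ depend on at most $L+N-|Z|-\Delta$ variables. Then $g$ ignores either some $w_j$, or $\Delta$ variables $y_i$ with $i\notin Z$.

Suppose that $g$ ignores $w_j$. Flipping $w_j$ changes $a(w)$ with probability $\binom{B-1}{(B-1)/2}2^{-(B-1)}\le B^{-1/2}$. Whenever the flip leaves $a(w)$ unchanged, it changes $f_X$. So the distance from $f_X$ to $g$ is at least $(1-B^{-1/2})/2\ge\varepsilon$.

In the other case, for at least a $2\varepsilon$-fraction of the addresses $w$, the parity $f_X(w,\cdot)$ involves a variable that $g$ ignores. For each such $w$ the two functions differ on half of the strings $y$. $\square$

### 3.2 Counting zero columns

A *row query* to $X$ names a row and an arbitrary Boolean function on $\{0,1\}^N$, and returns the value of that function on the row. A query to $f_X$ is a row query to $X$.

Fix $0<p<1$ and positive integers $D,T$ with $D+T\le N/2$. For $Z\subseteq[N]$, let $\mu_Z$ be the distribution on $\{0,1\}^N$ in which the bits in $Z$ are 0, and each other bit is independently 1 with probability $p$. Fix a deterministic algorithm that makes $q$ row queries and outputs $A\in\{-1,1\}$. Consider the following experiment.

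1. Choose distinct columns $i_1,\dots,i_D,k_1,\dots,k_T$ uniformly at random. Independently, choose $\sigma\in\{-1,1\}^D$ and $t\in\{0,\dots,T-1\}$ uniformly.
2. Let $Z=\{i_j:\sigma_j=1\}$, and draw the rows of $X$ independently from $\mu_Z$.
3. Run the algorithm on $X$, and then read the columns $k_1,\dots,k_t$ in full. The *history* $\tau$ consists of the $q+Mt$ bits obtained.

Put $S=\sum_j\sigma_j$, so that $|Z|=(D+S)/2$. Our aim is to bound $\mathbb E[AS]$. The extra columns in Step 3 serve only the analysis.

Once $t$ and $k_1,\dots,k_t$ are fixed, each bit of the history constrains a single row. So the matrices that produce a given history $\tau$ form a product set $R_1(\tau)\times\dots\times R_M(\tau)$. In particular, rows that are independent remain independent given $\tau$.

Let $V=(i_1,\dots,i_D,t,k_1,\dots,k_t,\tau)$, and define

$$\theta_j=\mathbb E\big[\sigma_j\ \big|\ V,\ (\sigma_h)_{h\ne j}\big].$$

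We first show that each $\theta_j$ is small.

**Lemma 3.2** $\displaystyle \mathbb E[\theta_1^2]\le\frac6{1-p}\sqrt{\frac{q+MT}{\Lambda(p)N}}$.

**Proof:** Condition on $i_2,\dots,i_D$, on $\sigma_2,\dots,\sigma_D$, and on $t,k_1,\dots,k_t$. Then $i_1$ is uniform over a set $J$ of at least $N/2$ columns. Let $Z'=\{i_j:j\ge2,\ \sigma_j=1\}$. Let $P$ be the law of $\tau$ when the rows are drawn from $\mu_{Z'}$, and for $i\in J$ let $P_i$ be its law when they are drawn from $\mu_{Z'\cup\{i\}}$. Note that $P$ does not depend on $i$.

Given $i_1=i$, we have $\theta_1=(P_i(\tau)-P(\tau))/(P_i(\tau)+P(\tau))$. Since $\theta_1^2\le|\theta_1|$,

$$\mathbb E[\theta_1^2\mid i_1=i]\le\frac12\sum_\tau|P_i(\tau)-P(\tau)|=\mathbb E_{\tau\sim P}\Big(1-\frac{P_i(\tau)}{P(\tau)}\Big)_+ .\tag{3}$$

For the rest of the proof the rows are drawn from $\mu_{Z'}$. Put

$$\pi_{a,i}=\Pr[X_{a,i}=1\mid\tau],\qquad \eta_{a,i}=\frac{p-\pi_{a,i}}{1-p},\qquad v_i=\sum_a\mathbb E[\eta_{a,i}^2].$$

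The distribution $\mu_{Z'\cup\{i\}}$ is $\mu_{Z'}$ conditioned on bit $i$ being 0. By the product structure,

$$\frac{P_i(\tau)}{P(\tau)}=\prod_a\frac{1-\pi_{a,i}}{1-p}=\prod_a(1+\eta_{a,i}).$$

We have

$$\Big(1-\prod_a(1+\eta_{a,i})\Big)_+\le\Big|\sum_a\eta_{a,i}\Big|+4\sum_a\eta_{a,i}^2 .$$

Indeed, if some $\eta_{a,i}<-1/2$, then the right side exceeds 1. Otherwise apply $1+x\ge e^{x-x^2}$, valid for $x\ge-1/2$, to each factor, and then use $e^x\ge1+x$.

For $a\ne b$, independence of the rows given $\tau$ yields

$$\mathbb E[\eta_{a,i}\eta_{b,i}]=(1-p)^{-2}\,\mathbb E[(p-X_{a,i})(p-X_{b,i})]=0.$$

So $\mathbb E|\sum_a\eta_{a,i}|\le\sqrt{v_i}$, and (3) is at most $\min\{1,\sqrt{v_i}+4v_i\}\le3\sqrt{v_i}$.

Finally, the entries of $X$ are independent, so (2) gives

$$\frac{\Lambda(p)(1-p)^2}2\sum_{i\in J}v_i\le\sum_{a}\sum_{i\in J}\mathbb E\,\mathrm{kl}(\pi_{a,i}\|p)=\sum_a\sum_{i\in J}I(X_{a,i};\tau)\le I(X;\tau)\le q+MT.$$

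The lemma follows by averaging $3\sqrt{v_i}$ over $J$, using concavity and $|J|\ge N/2$. $\square$

Small biases could still add up to a good estimate of $S$ if they all pointed in the same direction. The next lemma excludes this, however many queries are made.

**Lemma 3.3** If $D\ge2$, then $\displaystyle\mathbb E[\theta_1\theta_2]\le\frac{2M}{(1-p)T^{1/4}}$.

**Proof:** Let $\xi_j=\sigma_j-\theta_j$. By the definition of $\theta_j$, we have $\mathbb E[\xi_1\sigma_2]=\mathbb E[\xi_2\sigma_1]=0$. Also $\mathbb E[\sigma_1\sigma_2]=0$, and therefore $\mathbb E[\theta_1\theta_2]=\mathbb E[\xi_1\xi_2]$.

*The contribution of one history.* Condition on $i_1,\dots,i_D$, on $\sigma_3,\dots,\sigma_D$, and on $t,k_1,\dots,k_t$. Write $i=i_1$, $j=i_2$ and $Z'=\{i_h:h\ge3,\ \sigma_h=1\}$. For a history $\tau$, with $R_a=R_a(\tau)$, put

$$\alpha_a=\mu_{Z'}(R_a),\quad\beta_a=\mu_{Z'\cup\{i\}}(R_a),\quad\gamma_a=\mu_{Z'\cup\{j\}}(R_a),\quad\delta_a=\mu_{Z'\cup\{i,j\}}(R_a).$$

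Let $\alpha,\beta,\gamma,\delta$ be the corresponding products over all rows. These are the probabilities of $\tau$ given that $(\sigma_1,\sigma_2)$ is $(-1,-1)$, $(1,-1)$, $(-1,1)$ and $(1,1)$, respectively.

If $\beta=0$, then $\delta=0$, so $\tau$ determines $\sigma_1$ and $\xi_1=0$. Similarly, $\gamma=0$ implies $\xi_2=0$. We may thus assume $\beta,\gamma>0$, and hence $\alpha>0$.

By Bayes' rule, when $\sigma_1=\sigma_2=-1$ we have $\xi_1=-2\beta/(\alpha+\beta)$ and $\xi_2=-2\gamma/(\alpha+\gamma)$. The other three cases are analogous. Each case has prior probability $1/4$, so the contribution of $\tau$ to the conditional expectation of $\xi_1\xi_2$ is

$$\Phi=\frac{\alpha\beta\gamma}{(\alpha+\beta)(\alpha+\gamma)}+\frac{\beta\gamma\delta}{(\beta+\delta)(\gamma+\delta)}-\frac{\alpha\beta\delta}{(\alpha+\beta)(\beta+\delta)}-\frac{\alpha\gamma\delta}{(\alpha+\gamma)(\gamma+\delta)} .$$

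Over a common denominator this is $\Phi=(\beta\gamma-\alpha\delta)\,\Gamma/\Pi$, where

$$\Gamma=\alpha\beta\gamma+\alpha\beta\delta+\alpha\gamma\delta+\beta\gamma\delta,\qquad\Pi=(\alpha+\beta)(\beta+\delta)(\alpha+\gamma)(\gamma+\delta).$$

Now $\Pi\ge(\alpha\beta+\alpha\delta+\beta\delta)(\gamma^2+\alpha\gamma)\ge\gamma\Gamma$, and by symmetry $\Pi\ge\beta\Gamma$. Hence

$$\Phi\le\min\{\beta,\gamma\}\Big(1-\frac{\alpha\delta}{\beta\gamma}\Big)_+\le\min\{\beta,\gamma\}\sum_a\Big(1-\frac{\alpha_a\delta_a}{\beta_a\gamma_a}\Big)_+ .$$

*Reduction to covariances within a row.* Let $\beta_{-a}$ and $\gamma_{-a}$ denote the products over the rows other than $a$. Then

$$\min\{\beta,\gamma\}\le(\beta_{-a}+\gamma_{-a})\min\{\beta_a,\gamma_a\}\le(\beta_{-a}+\gamma_{-a})\sqrt{\beta_a\gamma_a}.$$

Since $x\le\sqrt x$ on $[0,1]$, we get $\Phi\le\sum_a(\beta_{-a}+\gamma_{-a})\,|\alpha_a\delta_a-\beta_a\gamma_a|^{1/2}$.

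Let $\nu_a$ be $\mu_{Z'}$ conditioned on $R_a$, and let $c_a(\tau)$ be the covariance of bits $i$ and $j$ under $\nu_a$. We have

$$\beta_a=\frac{\alpha_a\nu_a(x_i=0)}{1-p},\qquad\gamma_a=\frac{\alpha_a\nu_a(x_j=0)}{1-p},\qquad\delta_a=\frac{\alpha_a\nu_a(x_i=x_j=0)}{(1-p)^2}.$$

Thus $\alpha_a\delta_a-\beta_a\gamma_a=\alpha_a^2c_a(\tau)/(1-p)^2$, and

$$\Phi\le\frac1{1-p}\sum_a(\alpha_a\beta_{-a}+\alpha_a\gamma_{-a})\,|c_a(\tau)|^{1/2}.$$

By the symmetry between $i$ and $j$, it suffices to prove that for each row $a$,

$$\mathbb E_{j,t,k_1,\dots,k_t}\sum_\tau\alpha_a\beta_{-a}\,|c_a(\tau)|^{1/2}\le T^{-1/4},\tag{4}$$

where $i$, $i_3,\dots,i_D$ and $\sigma_3,\dots,\sigma_D$ remain fixed.

*Bounding the covariances.* Let $Y$ be a matrix with independent rows, in which row $a$ is drawn from $\mu_{Z'}$ and the other rows from $\mu_{Z'\cup\{i\}}$. If Step 3 is run on $Y$, then $\tau$ has probability $\alpha_a\beta_{-a}$, and the conditional law of row $a$ is $\nu_a$. So the sum in (4) is $\mathbb E\,|\mathrm{Cov}(Y_{a,i},Y_{a,j}\mid\tau)|^{1/2}$.

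The law of $Y$ does not depend on $j,t,k_1,\dots,k_t$. Given $t$, the tuple $(k_1,\dots,k_t,j)$ is a uniform tuple of distinct columns outside $\{i,i_3,\dots,i_D\}$. We may therefore generate it by drawing $T$ such columns $k_1,\dots,k_T$ and setting $j=k_{t+1}$.

Fix these $T$ columns. Let $\mathcal F_t$ be generated by the $q$ answers to the algorithm and by columns $k_1,\dots,k_t$ of $Y$. Then $E_t=\mathbb E[Y_{a,i}\mid\mathcal F_t]$ is a martingale with values in $[0,1]$, and

$$\mathrm{Cov}(Y_{a,i},Y_{a,k_{t+1}}\mid\mathcal F_t)=\mathbb E\big[(E_{t+1}-E_t)\,Y_{a,k_{t+1}}\mid\mathcal F_t\big].$$

By Cauchy–Schwarz and the orthogonality of martingale increments,

$$\frac1T\sum_{t=0}^{T-1}\mathbb E\big[\mathrm{Cov}(Y_{a,i},Y_{a,k_{t+1}}\mid\mathcal F_t)^2\big]\le\frac1T\sum_{t=0}^{T-1}\mathbb E\big[(E_{t+1}-E_t)^2\big]\le\frac1T .$$

Jensen's inequality now gives (4). $\square$

**Lemma 3.4** Every deterministic algorithm with $q$ row queries satisfies

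$$\frac{(\mathbb E[AS])^2}{D}\le\frac1{1-p}\left(6\sqrt{\frac{q+MT}{\Lambda(p)N}}+\frac{2DM}{T^{1/4}}\right).$$

**Proof:** The output $A$ is determined by $V$, so $\mathbb E[A\sigma_j]=\mathbb E[A\theta_j]$ for each $j$. By Cauchy–Schwarz and symmetry,

$$(\mathbb E[AS])^2\le\mathbb E\Big[\Big(\sum_j\theta_j\Big)^2\Big]=D\,\mathbb E[\theta_1^2]+D(D-1)\,\mathbb E[\theta_1\theta_2],$$

where the last term is absent if $D=1$. Apply Lemmas 3.2 and 3.3. $\square$

### 3.3 The main theorem

**Theorem 3.5** For every $0<\varepsilon_0<1/2$ there is $c>0$ such that, for all $1\le m<n$ and $0<\varepsilon\le\varepsilon_0$, every $(\varepsilon,q)$-test for $m$-dependence has

$$q\ge c\,m\log\min\Big\{m,\frac{n-m}\varepsilon\Big\}.$$

**Proof:** Implied constants may depend on $\varepsilon_0$ only. A parity of $m+1$ variables is $1/2$-far from $m$-dependence, so $q\ge1$. By decreasing $c$, we may thus assume that $m$ is large in terms of $\varepsilon_0$.

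*Parameters.* Put $\varepsilon_1=\max\{\varepsilon,m^{-1/100}\}\le\varepsilon_0$, $r=\sqrt{2\varepsilon_1}$ and $r_0=\sqrt{2\varepsilon_0}<1$. Choose the other parameters as follows.

- $D$ is the largest odd integer not exceeding $\min\{n-m,m^{1/100}\}$, and $\Delta=\lceil\sqrt D/16\rceil$.
- $p$ is defined by $(1-p)^\Delta=1-r$, so that $p\le r\le r_0$.
- $M$ is the power of 2 in $[m^{1/20},2m^{1/20})$, and $T=\lfloor\sqrt m\rfloor$.
- $B$ is the least odd integer with $B\ge(1-2\varepsilon_0)^{-2}$, and $L=B\log M$.
- $N=m-L+(D+1)/2$.

Then $L+N\le m+D\le n$, $N=(1+o(1))m$, and $D+T\le N/2$. Draw $X$ as in Section 3.2 and run the test on $f_X$. Let $A=1$ if it accepts, and $A=-1$ otherwise.

*The test is correlated with $S$.* Observe that $L+N-|Z|=m+(1-S)/2$, and that $S$ is odd. If $S>0$, then $f_X$ is $m$-dependent by Lemma 3.1, so $\mathbb E[A\mid\sigma]\ge1/3$.

Given $Z$, a fixed set of $\Delta$ columns outside $Z$ meets each row independently with probability $r$. By Hoeffding's inequality, the probability that some such set meets fewer than $r^2M=2\varepsilon_1M$ rows is at most

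$$N^\Delta e^{-2Mr^2(1-r)^2}\le\exp\big(O(m^{1/200}\log m)-\Omega(m^{1/25})\big)=o(1).$$

So if $S\le1-2\Delta$, then by Lemma 3.1 the function $f_X$ is $\varepsilon_1$-far, and hence $\varepsilon$-far, from $m$-dependence with probability $1-o(1)$. In this case $\mathbb E[A\mid\sigma]\le-1/4$.

The remaining case, $1-2\Delta<S<0$, has probability at most $1/2$, and there $|S|\le2\Delta-2<\sqrt D/8$. By Hölder's inequality, $\mathbb E|S|\ge(\mathbb ES^2)^{3/2}/(\mathbb ES^4)^{1/2}\ge\sqrt{D/3}\ge\sqrt D/2$. Altogether,

$$\mathbb E[AS]\ge\frac14\,\mathbb E|S|-\frac54\cdot\frac12\cdot\frac{\sqrt D}8\ge\frac3{64}\sqrt D .$$

*Counting queries.* Fix the coins of the test so that this inequality still holds. We obtain a deterministic algorithm with $q$ row queries, to which Lemma 3.4 applies. We have $DMT^{-1/4}=O(m^{1/100+1/20-1/8})=o(1)$ and $1-p\ge1-r_0$. It follows that $q+MT=\Omega(\Lambda(p)N)$. Since $MT=o(m)$ and $\Lambda(p)\ge\ln(3/2)$, we conclude that $q=\Omega(\Lambda(p)\,m)$.

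It remains to estimate $\Lambda(p)$. From

$$p\le-\ln(1-p)=\frac{-\ln(1-r)}\Delta\le\frac r{(1-r_0)\Delta}=O\big(\sqrt{\varepsilon_1/D}\big)$$

we get $\Lambda(p)=\Omega(\log(D/\varepsilon_1))$. By the choice of $D$ and $\varepsilon_1$,

$$\frac D{\varepsilon_1}\ge\max\Big\{2,\ \frac13\min\Big\{m^{1/100},\frac{n-m}\varepsilon\Big\}\Big\}.$$

Hence $\log(D/\varepsilon_1)=\Omega(\log\min\{m,(n-m)/\varepsilon\})$. $\square$

## 4 The upper bound

Like the test of [Bla09], our test collects relevant variables until it has too many. To avoid paying $1/\varepsilon$ queries for each variable, we use a procedure that can find many of them near one random point. Its last step is the usual decoding of a random code by minimum distance.

**Lemma 4.1** Let $u$ be a power of 2. There is a randomized procedure that queries $g:\{0,1\}^u\to\{0,1\}$ and outputs a set $F\subseteq[u]$, together with a pair of $i$-twins on which $g$ differs for each $i\in F$. It always makes $O((1+|F|)\log(2u))$ queries, and for every $i$,

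$$\Pr[i\in F]\ge\tfrac1{512}\Pr_x\big[g(x)\ne g(x^{\{i\}})\big].$$

**Proof:** Choose $x$ uniformly and query $g(x)$. Call a set $H$ a *hit* if $g(x^H)\ne g(x)$. The procedure has three steps.

1. For each $s\in\{2,4,\dots,u\}$, partition $[u]$ uniformly into an ordered list of groups of size $s$, and choose a uniform subset of each group. Check in order whether these subsets are hits, stopping as soon as the fraction of hits so far is below $1/64$. If this never happens, we say that $s$ *survives*.
2. Take the size $s$ that produced the most hits, say $h$ of them. Apply binary search to each hit, and put the resulting $h$ distinct indices in $F$. (If $u=1$, let $h=0$.)
3. For $s=u$, and for each $s$ such that $2s$ survives, draw a fresh uniform partition into groups of size $s$. For each group $G$, choose $K=\lceil8\ln(4u)\rceil$ independent uniform subsets $H_1,\dots,H_K$ of $G$, and record the $K$-bit string that tells which are hits. Choose $i\in G$ whose *pattern* $(\mathbf 1[i\in H_t])_{t\le K}$ is nearest to this string in Hamming distance. Add $i$ to $F$ if $\{i\}$ is a hit.

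Step 1 makes at most $64h+1$ queries for each $s$, and Step 2 makes at most $h\log u$ queries. If $2s$ survives, then $u/s\le128h$. Summing a geometric series, Step 3 treats at most $256h+1$ groups, with $K+1$ queries each. Since $|F|\ge h$, the query bound follows.

Let $\rho_s(x)$ be the probability that a uniform subset of a uniform $s$-element set is a hit. Given $x$, the subsets chosen for size $s$ in Step 1 are exchangeable. So the fraction of non-hits among the first $t$ of them is a reverse martingale with mean $1-\rho_s(x)$. If $\rho_s(x)\ge1/32$, then by Doob's maximal inequality this fraction ever exceeds $63/64$ with probability at most $62/63$. In that case $s$ survives with probability at least $1/64$.

Fix $i$-twins $z,z'$ with $g(z)\ne g(z')$. Let $s^*$ be the least size in $\{2,4,\dots,u\}$ with $\max\{\rho_{s^*}(z),\rho_{s^*}(z')\}\ge1/32$, and name the twins so that $\rho_{s^*}(z)\ge1/32$. If there is no such size, put $s^*=2u$. Let $s=s^*/2$ and condition on $x=z$. With probability at least $1/64$, Step 3 is run with size $s$. We claim that it then finds $i$ with probability at least $1/4$.

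This is clear if $s=1$. Otherwise $\rho_s(z)$ and $\rho_s(z')$ are both less than $1/32$. Let $G$ be the group containing $i$, and let $H$ be a uniform subset of $G$. The set $H'=H\setminus\{i\}$ is independent of whether $i\in H$. For $k<s$, it equals a given $k$-element subset of $[u]\setminus\{i\}$ with probability

$$2^{-(s-1)}\prod_{j=0}^{k-1}\frac{s-1-j}{u-1-j}\le2\cdot2^{-s}\prod_{j=0}^{k-1}\frac{s-j}{u-j}.$$

The right side is twice the probability of that subset in the definition of $\rho_s$.

The bit recorded for $H$ differs from $\mathbf 1[i\in H]$ only if $i\notin H$ and $g(z^{H'})\ne g(z)$, or if $i\in H$ and $g((z')^{H'})\ne g(z')$. This has probability at most $1/16$. By Markov's inequality, with probability at least $1/2$ the recorded string is within distance $K/8$ of the pattern of $i$. By Hoeffding's inequality, except with probability $ue^{-K/8}\le1/4$, every other pattern in $G$ is at distance more than $K/4$ from that of $i$. When both events occur, $i$ is chosen. This proves the claim.

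So every pair of $i$-twins on which $g$ differs contains a starting point from which $i$ is found with probability at least $1/256$. These pairs are disjoint, and the lemma follows. $\square$

**Theorem 4.2** Let $1\le m<n$, $0<\varepsilon<1/2$ and $d=\min\{m,n-m\}$. There is an $(\varepsilon,q)$-test for $m$-dependence with one-sided error and

$$q=O\Big(m\log\min\Big\{m,\frac d\varepsilon\Big\}+\frac d\varepsilon\log^2\frac{2m}d\Big).$$

**Proof:** If $d=m$, this is the theorem of Blais [Bla09] that $m$-dependence can be tested with one-sided error using $O(m\log m+m/\varepsilon)$ queries. So assume $d=n-m<m$.

The test keeps a set $U$, initially $[n]$, of variables not yet known to be relevant. While $v=|U|$ is at least $d$, it performs the following round.

1. Let $u=u(v)$ be the largest power of 2 not exceeding $\min\{v/d,1/\varepsilon\}$. Take disjoint sets $W_1,\dots,W_u\subseteq U$ of size $d$.
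2. Draw independent uniform $x,x'\in\{0,1\}^n$. For $z\in\{0,1\}^u$, let $g(z)$ be the value of $f$ at the point that agrees with $x'$ on $\bigcup_{j:z_j=1}W_j$ and with $x$ elsewhere.
3. Apply Lemma 4.1 to $g$. Each $j\in F$ gives two points that differ only in $W_j$ and on which $f$ differs. Find a relevant variable in $W_j$ by binary search, and remove it from $U$.

The test rejects when $|U|<d$. It has then found more than $m$ relevant variables, so it never rejects an $m$-dependent function.

Let $f$ be $\varepsilon$-far from $m$-dependence. We bound the expected number of queries until rejection. A round makes $O(\log(2u)+|F|\log(2du))$ queries. The sizes $|F|$ sum to at most $n<2m$, and $du\le\min\{n,d/\varepsilon\}$. So the terms $|F|\log(2du)$ total $O(m\log\min\{m,d/\varepsilon\})$.

For the terms $\log(2u)$, note that $\Pr_{x,x',z}[g(z)\ne g(z^{\{j\}})]=\mathrm{Inf}_f(W_j)\ge\varepsilon$ by (1). Thus $\mathbb E|F|\ge\varepsilon u/512$, conditioned on all earlier rounds. Put

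$$\omega(v)=\frac{\log(2u(v))}{\varepsilon\,u(v)},$$

which is non-increasing in $v$. The expected sum of $\log(2u)$ over all rounds is at most 512 times the expected sum of $\omega(v)|F|$.

In a round, $v-|F|+1\ge du-u+1\ge d$, and $\omega(v)|F|\le\omega(v)+\dots+\omega(v-|F|+1)$. The ranges of arguments in different rounds are disjoint. So the sum of $\omega(v)|F|$ over all rounds is at most $\sum_{v=d}^n\omega(v)$.

If $v\ge d/\varepsilon$, then $u>1/(2\varepsilon)$ and $\omega(v)\le2\log(2\min\{n,1/\varepsilon\})$. Otherwise $u>v/(2d)$ and $\omega(v)\le2d\log(2n/d)/(\varepsilon v)$. Therefore

$$\sum_{v=d}^n\omega(v)=O\Big(m\log\min\Big\{m,\frac1\varepsilon\Big\}+\frac d\varepsilon\log^2\frac{2m}d\Big).$$

The expected number of queries is thus at most some $Q$ of the stated order. Let the test stop and accept if it is about to exceed $3Q$ queries. By Markov's inequality it rejects $f$ with probability at least $2/3$. $\square$

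**Corollary 4.3** Fix $0<\varepsilon_0<1/2$. Let $2\le m<n$ and $d=\min\{m,n-m\}$. If

$$\frac{d\log^2(2m/d)}{m\log m}\le\varepsilon\le\varepsilon_0,$$

and in particular if $3/\log m\le\varepsilon\le\varepsilon_0$, then the query complexity of testing $m$-dependence is $\Theta(m\log\min\{m,d/\varepsilon\})$. For each fixed $0<\varepsilon<1/2$ it is $\Theta(m\log(d+1))$. Both statements hold for one-sided and for two-sided error.

**Proof:** Since $\min\{m,d/\varepsilon\}=\min\{m,(n-m)/\varepsilon\}$, Theorem 3.5 matches the first term in Theorem 4.2. If $d/\varepsilon\le\sqrt m$, the second term is at most $\sqrt m\log^2(2m)=O(m)$. Otherwise the first term is at least $\frac12m\log m$, while the second is at most $m\log m$ by assumption. The threshold on $\varepsilon$ is at most $3/\log m$, because $x\log^2(2/x)\le3$ on $(0,1]$.

A fixed $\varepsilon$ exceeds the threshold for all large $m$, and then $\log\min\{m,d/\varepsilon\}=\Theta(\log(d+1))$. For bounded $m$ the complexity is $\Theta(1)$. $\square$

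## 5 Concluding Remarks

For constant $\varepsilon<1/2$, the linear bound of [CG04] is tight exactly when $\min\{m,n-m\}$ is bounded, and the test of [Bla09] is optimal exactly when $n-m\ge m^{\Omega(1)}$. With parities, the logarithmic factor comes from searching among many irrelevant variables. In our construction almost all of the $L+N$ variables are relevant, and the factor comes from locating, for each variable, an address at which it matters.

Below the threshold of Corollary 4.3 our two bounds need not match. Theorem 4.2 is not optimal for very small $\varepsilon$, since Bshouty and Haddad [BH26] give a test with $O(m2^m+1/\varepsilon)$ queries.
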